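\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{\bf The Optimal Trade-off Between Regret and Compensation in
Incentivized Exploration of Non-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal pays myopic agents to explore $K$ arms whose mean rewards change over $T$ rounds, and the payments inflate the agents' feedback. For any fixed Lipschitz constant of this drift, we determine the optimal trade-off between regret $R$ and compensation $C$ up to logarithmic factors. It is $RC\approx K\beta_T T$ with $\beta_T$ abrupt changes and $R^2C\approx KV_TT^2$ with total variation $V_T$. One algorithm traces both curves. It knows neither $\beta_T$ nor $V_T$ and needs no assumption on the gaps between arms. The matching lower bound holds for $K\ge3$, even without drift.
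\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner must try arms that look inferior in order to find the best one. On an online platform, the learner (the principal) does not pull the arms. Customers (the agents) do, and each prefers the product with the best average rating. The principal can induce another choice by paying the difference in ratings \cite{fraz,wang}. A paid customer, however, tends to leave a better review. Liu et al.\ \cite{liu20} modeled this \emph{reward drift} and proved logarithmic regret and compensation for stationary rewards.

Chakraborty and Chen \cite{cc24} extended the model to rewards that change over time. Their algorithms are tuned with the number of breakpoints or the variation budget, and their analysis depends on the gaps between arms. They give no lower bound on compensation. Removing the tuning meets a difficulty specific to this model. To notice that a poorly rated arm has improved, the principal must pay for it, and the payment itself makes the arm look improved. This leads to our question: \emph{How much compensation is needed to reach a given regret, and can this amount be attained without knowing how the environment changes?}

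\medskip\noindent\textbf{Contributions.}
Let $w\ge1$ be the cost of a unit of compensation, measured in units of regret. We show that the minimax value of (regret) $+\,w\cdot$(compensation) is, up to logarithmic factors,
\[
\min\Big\{T,\ \sqrt{wK(\beta_T+1)T},\ \sqrt{wKT}+(wKV_T)^{1/3}T^{2/3}\Big\}.
\]
The upper bound (Theorems \ref{thm-ac} and \ref{thm-cc}) comes from a single algorithm that is given neither $\beta_T$ nor $V_T$. At $w=1$ it has the rates stated in \cite{cc24} for regret, up to logarithms, with no tuning and no dependence on the gaps. It also lowers the factor $\beta_T^{3/2}$ in the compensation to $\beta_T^{1/2}$. Larger $w$ makes the compensation polynomially smaller than the regret. When the variation budget is known, a simpler algorithm has no $\log T$ factor (Theorem \ref{thm-known}). Theorems \ref{thm-lb} and \ref{thm-any} are the lower bounds. They also show that the compensation rates $T^{1/4}$ and $T^{1/3}$ stated in \cite{cc24} cannot hold in general (Remark \ref{rem-claims}). Table \ref{tab} summarizes the upper bounds.

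\begin{table}[h]
\centering\small
\caption{Bounds for the abruptly-changing (AC) and continuously-changing (CC) environments, for a fixed drift constant, $\beta_T\ge1$ and $V_T\ge\sqrt{wK/T}$. The first row is per arm and hides gap-dependent constants.}
\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Env. & Algorithm & Tuned with & Regret & Compensation\\
\midrule
AC & DUCB \cite{cc24} & $\beta_T$ & $\tilde O(\sqrt{\beta_TT})$ & $\tilde O(\beta_T^{3/2}\sqrt T)$\\
AC & Alg.\ \ref{alg-main} (Thm.\ \ref{thm-ac}) & neither & $\tilde O(\sqrt{wK\beta_TT})$ & $\tilde O(\sqrt{K\beta_TT/w})$\\
CC & UCB1 \cite{cc24} & $V_T$ & $O((KV_T\log T)^{1/3}T^{2/3})$ & $O((KV_T\log T)^{1/3}T^{2/3})$\\
CC & Alg.\ \ref{alg-main} (Thm.\ \ref{thm-cc}) & neither & $\tilde O((wKV_T)^{1/3}T^{2/3})$ & $\tilde O((KV_T)^{1/3}(T/w)^{2/3})$\\
CC & Alg.\ \ref{alg-known} (Thm.\ \ref{thm-known}) & $V_T$ & $O((wKV_T)^{1/3}T^{2/3})$ & $O((KV_T)^{1/3}(T/w)^{2/3})$\\
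\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Related Work.}
The closest work is \cite{cc24}. For stationary rewards, Wang and Huang \cite{wang} proved an asymptotic logarithmic lower bound on compensation, and observed that an index policy never pays more than its bonus. Drift with a continuum of stationary arms is treated in \cite{lip}.

Without incentives, the regret rates for our two environments are studied in \cite{gm,besbes}. They can be attained without tuning \cite{ago,master}, even for finer measures of change \cite{suk}. We borrow random checks at several scales from Auer, Gajane and Ortner \cite{ago}. From the MASTER reduction of Wei and Luo \cite{master} we borrow doubling phases, the running minimum of an optimistic index, and the use of one test for each side of that index. These methods assume unbiased feedback and do not control payments. MASTER also keeps separate averages for its subroutines, whereas here all pulls enter one public average and so change later prices.

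A bonus proportional to $1/n$ appears in \cite{szz}, and a bonus that vanishes after enough pulls in \cite{moss}. Our accounts are CUSUM statistics \cite{page}. Serving the solvent account that promises the most resembles the decision auctions of \cite{odc}. The lower bounds build on the block construction of \cite{besbes} and the hidden-interval argument of \cite{gm}.

Section \ref{prelim} sets out the model, and Section \ref{results} gives the algorithms and theorems. All proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

\subsection{Non-stationary MAB Problem}
There are $K$ arms and a known horizon $T$, with $2\le K\le T$. The reward vectors $X_t\in[0,1]^K$ are independent over time, and their laws are fixed in advance. Write $\mu_t(a)=\E X_t(a)$ and $\mu_t^*=\max_a\mu_t(a)$. If arm $a_t$ is pulled in round $t$, the expected regret is
\[
R_T=\E\sum_{t=1}^T\big(\mu_t^*-X_t(a_t)\big).
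\]

\paragraph{Abruptly changing environment.} Change is measured by the number of breakpoints, $\beta_T=|\{t<T:\mu_{t+1}\ne\mu_t\}|$.

\paragraph{Continuously changing environment.} The \emph{variation} of an interval $I$ is the sum of $\max_a|\mu_{t+1}(a)-\mu_t(a)|$ over all $t$ with $t,t+1\in I$. Change is measured by the variation $V_T$ of $[1,T]$.

\subsection{Incentivized Exploration}
We use the restarting protocol of \cite[Algorithm 4]{cc24}, with restart times chosen by the principal. A restart may occur before any round, and one occurs before round $1$. It erases the averages of all arms. In the next $K$ rounds, the \emph{opening rounds}, each arm is pulled once. As in \cite{wang}, these pulls have a constant price. We charge the largest possible one, $\chi_t=1$.

In any other round, let $n_t(a)$ and $\bar X_t(a)$ be the number and the average of the reports on arm $a$ since the last restart. The greedy arm $g_t$ attains $M_t=\max_a\bar X_t(a)$. The principal selects $a_t$ and pays
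\[
\chi_t=M_t-\bar X_t(a_t).
\]
The expected compensation is $C_T=\E\sum_t\chi_t$.

In every round the agent returns $X_t(a_t)+f_t(\chi_t)$ for an unknown drift function $f_t$. True rewards are at most $1$, so the principal records $r_t=\min\{1,X_t(a_t)+f_t(\chi_t)\}$, as in the $\eps$-greedy algorithm of \cite{liu20}. Let $\delta_t=r_t-X_t(a_t)$.

\begin{assumption}\label{as}
There is $l\ge0$ such that $0\le\delta_t\le l\chi_t$ for all $t$.
\end{assumption}
This holds if each $f_t$ is non-decreasing and $l$-Lipschitz with $f_t(0)=0$, as assumed in \cite{liu20,cc24}. We also allow $\delta_t$ to depend on the history and on the current reward.

Throughout, $c$ is a positive universal constant that may change between occurrences. We put $\Lambda=\lceil\log_2(2T)\rceil$, so that $2\le\Lambda\le T$ and $\sum_{n\le T}1/n\le\Lambda$. The weight $w$ lies in $[1,T/K]$, and
\[
\Phi_w(\beta)=\sqrt{wK(\beta+1)T},\qquad \Psi_w(V)=\sqrt{wKT}+(wKV)^{1/3}T^{2/3}.
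\]

\section{Incentivized Exploration in Non-Stationary Bandits}\label{results}

\subsection{The Abruptly-Changing Environment}
Algorithm \ref{alg-main} runs phases of doubling length until one of them raises an alarm, and then begins again. Its inputs are $w$ and a number $L\ge1$.

\begin{algorithm}[h]
\caption{Adaptive incentivized exploration}\label{alg-main}
\begin{algorithmic}[1]
\STATE $H_0\gets\lceil wK\rceil$. Repeat the following \emph{epoch}, stopping after round $T$.
\STATE Restart, and after the opening rounds pull the greedy arm for $H_0-K$ rounds.
\STATE Run Phase$(H)$ for $H=H_0,2H_0,4H_0,\dots$ until a phase raises an alarm.
\end{algorithmic}
\end{algorithm}

A phase (Algorithm \ref{alg-phase}) keeps a benchmark $m_t$, the smallest optimistic index seen so far. For each arm $a$ and level $\eps$, an account $P(a,\eps)$ backs the claim that $a$ now yields at least $m_t+\eps$. Accounts are refilled at random times and are debited when their claims fail.

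A successful claim is not treated as a change, since drift may have caused it. The phase instead adds up the highest active level over time, and raises an alarm when the total exceeds what drift can explain. Line \ref{line-greedy} limits what drift can explain. When the top average is too high, the greedy arm is pulled without payment, so paid reviews cannot keep lifting other arms toward that average.

\begin{algorithm}[h]
\caption{Phase$(H)$}\label{alg-phase}
\begin{algorithmic}[1]
\STATE $\eta\gets\sqrt{H_0/H}$,\quad $\rho\gets\eta H$,\quad $b\gets\Lambda/\eta$,\quad $B\gets6\Lambda^2/\eta$,\quad $\mathcal E\gets\{1,\frac12,\frac14,\dots\}\cap[32L\eta,\infty)$.
\STATE Restart and play the opening rounds. Set the benchmark to $1$, and $P(a,\eps)\gets0$ for all $a$ and $\eps\in\mathcal E$.
\FOR{each of the next $H-K$ rounds $t$ (the \emph{regular} rounds)}
\STATE $U_t\gets\max_a\{\bar X_t(a)+b/n_t(a)\}$ and $m_t\gets\min\{m_{t-1},U_t\}$.
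\STATE Independently for each $\eps\in\mathcal E$, with probability $\eps/\rho$, \emph{refill} level $\eps$: set $P(a,\eps)\gets\Lambda/\eps$ for all $a$.
\STATE $\eps_t\gets$ the largest level with a positive account, or $0$ if there is none.
\IF{$M_t>m_t+3\eta+\eps_t/(8L)$}
\STATE \emph{Greedy round:} pull $g_t$. \label{line-greedy}
\ELSIF{$\eps_t>0$}
\STATE \emph{Probe:} pull an arm $a_t$ with $P(a_t,\eps_t)>0$, and set $P(a_t,\eps_t)\gets\min\{\Lambda/\eps_t,\ P(a_t,\eps_t)+r_t-m_t-\eps_t\}$.
\ELSE
\STATE \emph{Index round:} pull an arm attaining $U_t$.
\ENDIF
\STATE With sums over the regular rounds of this phase so far, raise an alarm and stop if
\[
\textstyle\sum_s\eps_s>14LKB\Lambda\qquad\text{or}\qquad\sum_s(m_s-r_s)>3\rho+4LKB\Lambda^2 .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Algorithm \ref{alg-main}, abrupt changes]\label{thm-ac}
If $L\ge\max\{1,l\}$, then
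\[
R_T\le cL\Lambda\Big(1+\frac{\Lambda^3}{w}\Big)\sqrt{wK(\beta_T+1)T},\qquad
C_T\le c\Lambda^3\sqrt{\frac{K(\beta_T+1)T}{w}} .
\]
With probability at least $1-T^{-4}$, there are at most $(\beta_T+1)\Lambda$ restarts.
\end{theorem}

\begin{remark}\label{rem-l}
If no bound on $l$ is known, take $L=\Lambda$. Either $l\le L$, or $R_T,C_T\le T<2^l$. So Theorem \ref{thm-ac}, and Theorem \ref{thm-cc} below, then hold for every $l$ with an additive constant $2^l$.
\end{remark}

\subsection{The Continuously-Changing Environment}
The same algorithm, with the same inputs, adapts to the variation.

\begin{theorem}[Algorithm \ref{alg-main}, continuous changes]\label{thm-cc}
If $L\ge\max\{1,l\}$, then
\[
R_T\le cL\Lambda\Big(1+\frac{\Lambda^3}{w}\Big)\Psi_w(V_T),\qquad C_T\le c\Lambda^3\,\frac{\Psi_w(V_T)}{w}.
\]
\end{theorem}

If a budget $V\ge V_T$ is known, as in \cite{cc24}, scheduled restarts suffice. Algorithm \ref{alg-known} uses no information about $l$.

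\begin{algorithm}[h]
\caption{Scheduled restarts with a truncated bonus}\label{alg-known}
\begin{algorithmic}[1]
\STATE $\sigma\gets\min\{T,\lceil(wK)^{1/3}(T/V)^{2/3}\rceil\}$,\quad $N\gets\sigma/(wK)$,\quad $u(n)\gets N^{1/4}n^{-3/4}\,\one(n<N)$.
\STATE Restart every $\sigma$ rounds. Outside the opening rounds, pull an arm maximizing $\bar X_t(a)+u(n_t(a))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Algorithm \ref{alg-known}]\label{thm-known}
If $V_T\le V$ and $0<V\le T/(wK)$, then
\[
R_T\le c\Big(1+\frac{l\ln(2w)}{w}\Big)\Psi_w(V),\qquad C_T\le\frac{10\,\Psi_w(V)}{w}.
\]
\end{theorem}

\subsection{Lower Bounds}
The next bound covers every policy, including those that restart adaptively and as often as they like.

\begin{theorem}[Lower bound]\label{thm-lb}
Let $K\ge3$ and $\beta,V\ge0$. For every policy there is an instance without drift, with $\beta_T\le\beta$ and $V_T\le V$, on which
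\[
R_T+wC_T\ge c\Lambda^{-2}\min\{T,\Phi_w(\beta),\Psi_w(V)\}.
\]
\end{theorem}

The greedy policy has $R_T+wC_T\le2T$. Hence Theorems \ref{thm-ac}, \ref{thm-cc} and \ref{thm-lb} give the minimax value stated in the introduction.

To obtain the trade-off curves, let a policy have worst-case regret $R$ and worst-case compensation $C$ over a class, with $C\le R\le cT/\Lambda^2$ for a small enough $c$. Apply Theorem \ref{thm-lb} with $w=R/C$. For the classes $\{\beta_T\le\beta\}$ and $\{V_T\le V\}$, respectively, this gives
\[
RC\ge cK(\beta+1)T/\Lambda^4,\qquad R^2C\ge cKVT^2/\Lambda^6 .
\]
As $w$ varies, Algorithm \ref{alg-main} attains the first curve up to logarithms, and the second whenever $V\ge\sqrt{wK/T}$.

With one breakpoint, the obstruction also applies to discounted and sliding-window averages.

\begin{theorem}[Lower bound for any averaging rule]\label{thm-any}
Let $K\ge2$. Allow $\bar X_t(a)$ to be any weighted average of past reports on arm $a$, and charge $1$ for each round in which some arm has no average. Let $R$ and $C$ be the worst-case regret and compensation over instances with no drift, at most one breakpoint, and all gaps at least $1/2$. Then $(R+1)C\ge KT/40$.
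\end{theorem}

\begin{remark}\label{rem-claims}
Theorem 4 of \cite{cc24} states $\tilde O(T^{1/4})$ compensation for sliding-window UCB, alongside $\tilde O(\sqrt T)$ regret. Theorem \ref{thm-any} excludes this pair. The unit charge is not the cause. On two arms with constant rewards $1/2$ and $0$, that algorithm pays $1/2$ at least once per window, hence $\Omega(\sqrt{T/\log T})$ in total.

Theorem 6 of \cite{cc24} states $\tilde O(T^{1/3})$ compensation, alongside $\tilde O(T^{2/3})$ regret, for two restarted policies. Theorem \ref{thm-lb} with $w=T^{1/3}$ excludes this pair over the full variation class. It does not address the additional gap assumptions in the appendix of \cite{cc24}.
\end{remark}

\section{Conclusion}
For a fixed drift constant, we have found the optimal trade-off between regret and compensation in both environments, up to logarithmic factors. It can be attained without knowing the amount of change. Some questions remain. The powers of $\log T$ in Theorems \ref{thm-ac} and \ref{thm-cc} exceed those stated in \cite{cc24} for tuned algorithms, and we do not claim that they are optimal. We do not know whether the factor $L$ in the regret is necessary. For two arms, we have a lower bound on compensation only with one breakpoint.

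\section{Appendix}

We write $\xi_t=X_t(a_t)-\mu_t(a_t)$, so that $r_t=\mu_t(a_t)+\xi_t+\delta_t$. Also, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

\subsection{Material for Theorems \ref{thm-ac} and \ref{thm-cc}}
After a concentration lemma, we bound the payments in a phase (Lemma \ref{lem-pay}). We then show that drift alone cannot cause an alarm (Lemma \ref{lem-alarm}), which limits the number of phases (Lemma \ref{lem-count}). Lemma \ref{lem-short} bounds the loss from unnoticed improvements.

Phase$(H)$ begins after exactly $H$ rounds of its epoch, so $H\le T$. Thus $\eta$ lies in $\mathcal X=\{2^{-k/2}:k=0,1,\dots\}\cap[T^{-1/2},1]$, as do $\eps$ and $\eps/4$ for every level $\eps$. We have $|\mathcal X|\le\Lambda$, so at most $\Lambda$ levels ever occur. The definitions give
\begin{equation}\label{basic}
\rho=\sqrt{H_0H},\qquad\sum_{\eps\in\mathcal E}\frac1\eps\le\frac1{16\eta},\qquad b+1\le\frac B6,\qquad KB\le\frac{6\Lambda^2\rho}{w}.
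\end{equation}

\begin{lemma}\label{lem-good}
There is an event $\mathcal G$ of probability at least $1-T^{-4}$ on which the following hold.

(a) Let $\mathcal J$ be the set of pulls of one arm, the set of probes of one arm at one level, or the set of regular rounds that are not probes. For every interval $I$ and every $x\in\mathcal X$,
\[
\Big|\sum_{t\in I\cap\mathcal J}\xi_t\Big|<x\,|I\cap\mathcal J|+\Lambda/x .
\]

(b) In each phase, each level $\eps$ is refilled at most $2\eps/\eta+8\Lambda$ times.
\end{lemma}

\begin{proof}
Whether $t\in\mathcal J$ is decided before $X_t$ is drawn. Fix $\mathcal J$, $x$, a sign and the left end of $I$. By Hoeffding's lemma, $\exp(8x\sum_{t\in I\cap\mathcal J}(\pm\xi_t-x))$ is a supermartingale in the right end of $I$. By Ville's inequality, it ever reaches $e^{8\Lambda}$ with probability at most $e^{-8\Lambda}$. There are at most $2K\Lambda\cdot\Lambda\cdot2\cdot T\le4T^4$ choices.

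Given the history at the start of a phase, the number of refills of level $\eps$ is dominated by a binomial variable $Y$ of mean $\eps/\eta$. Since $\E e^Y\le e^{2\eps/\eta}$, (b) fails with probability at most $e^{-8\Lambda}$ for each of at most $T\Lambda$ pairs of a starting round and a level. Finally, $5T^4e^{-8\Lambda}\le T^{-4}$.
\end{proof}

For an interval $I$ within a phase, let $\Pi(a,I)$ be the set of probes of arm $a$ in $I$.

\begin{lemma}\label{lem-pay}
On $\mathcal G$, for every phase, arm $a$, interval $I$ in the phase and regular round $t$,
\begin{align}
\sum_{s\in\Pi(a,I)}(m_s+\eps_s-r_s)&\le\frac{5B}6,\label{acct}\\
\chi_t&\le\frac{B}{n_t(a_t)}+\frac{\eps_t}{4L}\one(t\text{ is a probe}).\label{price}
\end{align}
The payments in the phase total at most $30\Lambda^3\rho/w$.
\end{lemma}

\begin{proof}
An account at level $\eps$ always lies in $[-2,\Lambda/\eps]$, and a probe lowers it by at least $m_s+\eps-r_s$. So its probes in $I$ between one refill and the next (or the end of the phase) contribute at most $\Lambda/\eps+2\le2\Lambda/\eps$ to \eqref{acct}. It has no probes before the first refill. By Lemma \ref{lem-good}(b) and \eqref{basic}, the sum in \eqref{acct} is at most
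\[
\sum_{\eps\in\mathcal E}\Big(\frac{2\eps}\eta+8\Lambda\Big)\frac{2\Lambda}\eps\le\frac{5\Lambda^2}{\eta}=\frac{5B}6 .
\]

Next we show that $n_t(a)(m_t-\bar X_t(a))\le B$. This quantity is the sum of $m_t-r_u$ over the earlier pulls $u$ of $a$ in the phase. Let $s$ be the last of these pulls that is not a probe, and recall that the benchmark never increases. If $s$ is an opening round, no pull precedes it. Otherwise $m_t\le m_s\le\bar X_s(a)+b/n_s(a)$, so the pulls before $s$ contribute at most $b$. Pull $s$ contributes at most $1$. The later pulls are probes and contribute at most $5B/6$ by \eqref{acct}. The total is at most $B$.

A greedy round costs nothing, and an index round costs at most $b/n_t(a_t)$. In a probe, $M_t-m_t\le3\eta+\eps_t/(8L)\le\eps_t/(4L)$, while $m_t-\bar X_t(a_t)\le B/n_t(a_t)$. This proves \eqref{price}.

The first test ensures $\sum_t\eps_t\le14LKB\Lambda+1$ over the phase. The payments are therefore at most
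\[
K+KB\Lambda+\frac{14LKB\Lambda+1}{4L}\le5KB\Lambda\le\frac{30\Lambda^3\rho}{w}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-alarm}
On $\mathcal G$, if the rounds played in a phase have variation at most $\eta$, then the phase raises no alarm.
\end{lemma}

\begin{proof}
\emph{Step 1: the benchmark is nearly optimistic.} Let $s\le t$ be regular rounds. Drift is nonnegative, so Lemma \ref{lem-good}(a) with $x=\eta$ gives $\bar X_s(a)+b/n_s(a)\ge\mu_t(a)-2\eta$. As also $\mu_t(a)\le1$,
\begin{equation}\label{opt}
\mu_t(a)\le m_t+2\eta\qquad\text{for all arms }a.
\end{equation}

\emph{Step 2: probes.} In a probe, \eqref{opt} and $2\eta\le\eps_t/4$ give $m_t+\eps_t-r_t\ge\frac34\eps_t-\xi_t-\delta_t$. Apply Lemma \ref{lem-good}(a) to each level with $x=\eps/4$. The additive terms total $\sum_\eps4\Lambda/\eps\le B/6$. With \eqref{acct}, we obtain for every $a$ and $I$
\begin{equation}\label{self}
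\sum_{t\in\Pi(a,I)}\Big(\frac{\eps_t}2-\delta_t\Big)\le B .
\end{equation}
By \eqref{price}, each of these probes has $\delta_t\le LB/n_t(a)+\eps_t/4$. Substituting,
\begin{equation}\label{probes}
\sum_{t\in\Pi(a,I)}\eps_t\le4B+4LB\Lambda\le6LB\Lambda .
\end{equation}

\emph{Step 3: greedy rounds.} Fix $a$ and put $Z_t=n_t(a)(\bar X_t(a)-m_t-3\eta)$. We claim that $Z_t\le B$. In the first regular round the benchmark is $1$ and $Z$ is negative. Suppose $Z_t>0$, and let $s<t$ be the last regular round with $Z_s\le0$. For $s<u\le t$ we have
\[
U_u>M_u\ge\bar X_u(a)>m_u+3\eta .
\]
Hence $m_u=m_{u-1}$, and $u$ is not an index round. The benchmark is thus constant on $[s,t]$. Round $s$ adds at most $1$ to $Z$, and \eqref{opt} gives
\[
Z_t\le1+\sum_{s<u<t:\ a_u=a}(\xi_u-\eta+\delta_u).
\]
The terms $\xi_u-\eta$ total at most $b$. A greedy round has $\delta_u=0$. A probe in this sum has $\chi_u=M_u-\bar X_u(a)\le\eps_u/(8L)$, so $\delta_u\le\eps_u/8$ and $3\delta_u\le\eps_u/2-\delta_u$. By \eqref{self}, the drifts total at most $B/3$. Therefore $Z_t\le1+b+B/3\le B$.

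By the claim, every greedy round has $\eps_t<8L(M_t-m_t-3\eta)\le8LB/n_t(a_t)$. So greedy rounds contribute at most $8LKB\Lambda$ to $\sum_t\eps_t$. Probes contribute at most $6LKB\Lambda$ by \eqref{probes}, and index rounds contribute nothing. The first test does not fire.

\emph{Step 4: the second test.} By \eqref{price} and \eqref{probes}, the total drift of one arm, including its opening round, is at most $1+\frac52LB\Lambda$. In a greedy or index round with $n=n_t(a_t)$, Lemma \ref{lem-good}(a) then gives
\[
m_t\le\bar X_t(a_t)+\frac bn\le\mu_t(a_t)+2\eta+\frac{2b+1+\frac52LB\Lambda}{n}\le\mu_t(a_t)+2\eta+\frac{3LB\Lambda}n .
\]
So $m_t-r_t\le2\eta-\xi_t+3LB\Lambda/n$. Over any initial part of the phase, these rounds contribute at most $3\eta H+b+3LKB\Lambda^2$, again by Lemma \ref{lem-good}(a). Probes contribute at most $KB$ by \eqref{acct}. The total is at most $3\rho+4LKB\Lambda^2$, so the second test does not fire.
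\end{proof}

Let $\Gamma=\sum_{\text{epochs}}H_0+\sum_{\text{phases}}\rho$ and $\Theta=\min\{\Phi_w(\beta_T),\Psi_w(V_T)\}$.

\begin{lemma}\label{lem-count}
Always $\sum_{\text{phases}}\rho^2\le2H_0T$. On $\mathcal G$, there are at most $\beta_T$ alarms and $\Gamma\le c\Theta$.
\end{lemma}

\begin{proof}
The values of $H$ in an epoch double, and the last is at most the length of the epoch. So they total at most $2T$ over all epochs, which gives the first claim.

Let the $j$th alarm occur in a phase with parameters $H_j$ and $\eta_j$, for $j\ge1$. Then $\sum_jH_j\le T$. Summing a geometric series, that epoch contributes at most $5\sqrt{H_0H_j}$ to $\Gamma$. At most one epoch has no alarm, and it contributes at most $5\sqrt{H_0T}$.

By Lemma \ref{lem-alarm}, the phase of the $j$th alarm has variation above $\eta_j$. So there are at most $\beta_T$ alarms, and $\sum_j\eta_j\le V_T$. The Cauchy--Schwarz and H\"older inequalities give
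\[
\sum_j\sqrt{H_0H_j}\le\sqrt{H_0\beta_TT},\qquad
\sum_j\sqrt{H_0H_j}=\sum_j(H_0\eta_j)^{1/3}H_j^{2/3}\le(H_0V_T)^{1/3}T^{2/3}.
\]
It remains to use $H_0\le2wK$.
\end{proof}

\begin{lemma}\label{lem-short}
Fix a partition of $[1,T]$ into $S$ nonempty intervals, each of variation at most $v$. Then
\[
\E\sum_{t\text{ regular}}(\mu_t^*-m_t)\le2vT+cL\Lambda\Big(1+\frac{\Lambda^3}w\Big)\Big(\Theta+\sqrt{H_0ST}\Big).
\]
\end{lemma}

\begin{proof}
Put $\kappa=85L\Lambda^3/w$ and $h=\sqrt{H_0T/S}\ge1$. By the first test and \eqref{basic}, every phase satisfies
\begin{equation}\label{cap}
\textstyle\sum_t\eps_t\le\kappa\rho .
\end{equation}
For each interval $I$ of the partition, let $a_I$ be a best arm in its first round, and let $\nu_I=\min_{t\in I}\mu_t(a_I)$. For regular $t\in I$, put $y_t=\nu_I-m_t\le1$. Then $\mu_t^*-m_t\le2v+y_t$. If $y_t\ge128L\eta$, the largest power of two $\eps$ with $2\eps\le y_t$ is a level and exceeds $y_t/4$. Hence
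\begin{equation}\label{layers}
y_t\le128L\eta+4\sum_{\eps\in\mathcal E}\eps\,\one(y_t\ge2\eps).
\end{equation}
The first term sums to at most $128L\Gamma$.

Fix $\eps$. Call a regular round \emph{deficient} if $\eps$ is a level of its phase and $y_t\ge2\eps$. Within one phase and one interval, $y_t$ is non-decreasing, so all rounds after a deficient round are deficient. Call a deficient round \emph{covered} if level $\eps$ was refilled in an earlier deficient round of the same phase and interval. Otherwise call it \emph{waiting}.

\emph{Covered rounds.} Let $t\in I$ be covered, and let $s\le t$ be the latest refill of level $\eps$. All rounds in $[s,t]$ are deficient. By the update rule, when $\eps_t$ is computed, $\Lambda/\eps-P(a_I,\eps)$ equals the maximum over $s'\in[s,t]$ of the sum of $m_u+\eps-r_u$ over this account's probes $u\in[s',t)$. Each term is at most $-\xi_u-\eps$. On $\mathcal G$, Lemma \ref{lem-good}(a) with $x=\eps$ shows that each such sum is below $\Lambda/\eps$. So the account is positive and $\eps_t\ge\eps$. By \eqref{cap}, a phase has at most $\kappa\rho/\eps$ covered rounds on $\mathcal G$.

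\emph{Waiting rounds.} Call a round \emph{early} if at least $h/\eps$ rounds of its interval come after it. At most $S(h/\eps+1)\le2Sh/\eps$ rounds are not early.

For a phase, let $Y$ count the refills of level $\eps$ in its early waiting rounds. Each interval contains at most one of them. Unless that interval is the last one the phase meets, the refill is followed in it by at least $h/\eps$ covered rounds of the phase. So $Y\le1+\kappa\rho/h$ on $\mathcal G$.

Whether a round is early and waiting is known before its refill coin is tossed, and the coin has bias $\eps/\rho$. Also $\sum_{\text{phases}}\rho Y\le T^2$ always. By Lemma \ref{lem-count},
\[
\eps\,\E[\text{number of early waiting rounds}]=\E\sum_{\text{phases}}\rho Y\le c\Theta+\frac{2\kappa H_0T}{h}+T^2\,\Pp(\mathcal G^c).
\]

Now add the covered rounds, the rounds that are not early, and the early waiting rounds. Since $Sh=H_0T/h=\sqrt{H_0ST}$,
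\[
\eps\,\E[\text{number of deficient rounds}]\le c(1+\kappa)\big(\Theta+\sqrt{H_0ST}\big).
\]
Summing \eqref{layers} over the rounds, with at most $\Lambda$ levels, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm-ac} and \ref{thm-cc}]
Each per-round quantity below is at most $1$, so $\mathcal G^c$ contributes at most a constant. Outside its phases, an epoch pays at most $K\le H_0/w$. By Lemmas \ref{lem-pay} and \ref{lem-count}, $C_T\le c\Lambda^3\Theta/w$. Each epoch has at most $\Lambda$ restarts, and on $\mathcal G$ there are at most $\beta_T+1$ epochs.

At most $\Gamma$ rounds are not regular, since $K\le\rho$. In a regular round,
\[
\mu_t^*-X_t(a_t)=(\mu_t^*-m_t)+(m_t-r_t)+\delta_t .
\]
By the second test and \eqref{basic}, the middle terms total at most $(4+24L\Lambda^4/w)\rho$ in each phase. The last terms have expected total at most $LC_T$. With Lemmas \ref{lem-count} and \ref{lem-short},
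\[
R_T\le2vT+cL\Lambda\Big(1+\frac{\Lambda^3}w\Big)\Big(\Theta+\sqrt{H_0ST}\Big).
\]
For Theorem \ref{thm-ac}, cut at the breakpoints, so that $S=\beta_T+1$ and $v=0$. This also gives Theorem \ref{thm-cc} if $V_T=0$.

Otherwise take $v=(H_0V_T/T)^{1/3}$, and cut $[1,T]$ from left to right into maximal intervals of variation at most $v$. Then $S\le1+V_T/v$. Both $vT$ and $\sqrt{H_0ST}$ are at most $\sqrt{H_0T}+(H_0V_T)^{1/3}T^{2/3}\le2\Psi_w(V_T)$.
\end{proof}

\subsection{Proof for Theorem \ref{thm-known}}
The hypotheses give $N\ge1$, $T/\sqrt N\le\Psi_w(V)$ and $V\sigma\le2\Psi_w(V)$. There are at most $2T/\sigma$ batches, and $K\sqrt N=\sigma/(w\sqrt N)$.

Outside the opening rounds, $\chi_t\le u(n_t(a_t))$. So the first $n$ pulls of an arm in a batch cost at most
\[
q(n)=5N^{1/4}\min\{n,N\}^{1/4}.
\]
A batch therefore costs at most $5K\sqrt N$, and $C_T\le10T/(w\sqrt N)$, as claimed.

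For the regret, fix a batch of variation $v$, and let $a^*$ be a best arm in its first round. Let $D_n(a)$ be the sum of $\xi_t$ over the first $n$ pulls of $a$ in the batch, with zero terms for pulls that do not occur. This is a martingale whose increments have conditional range at most $1$. Put
\[
Y=\sup_{n\ge1}\big(-D_n(a^*)/n-N^{1/4}n^{-3/4}\big)_+ .
\]
For $m=1,2,4,\dots$ and $x>0$, the maximal Azuma--Hoeffding inequality shows that the supremum over $m\le n<2m$ exceeds $x$ with probability at most
\[
\exp\big(-m(x+N^{1/4}(2m)^{-3/4})^2\big)\le\exp\big(-mx^2-\tfrac13\sqrt{N/m}\big).
\]
Integrating in $x$ and summing over $m$ gives $\E Y\le\sum_mm^{-1/2}e^{-\sqrt{N/m}/3}\le c/\sqrt N$. Similarly, for every arm $a$,
\[
\sum_{n\ge1}\E\big(D_n(a)/n-N^{-1/2}\big)_+\le\sum_{n\ge1}n^{-1/2}e^{-2n/N}\le2\sqrt N .
\]

Since $N^{1/4}n^{-3/4}\le u(n)+N^{-1/2}$, the index of $a^*$ in round $t$ is at least $\mu_t^*-2v-Y-N^{-1/2}$. With $n=n_t(a_t)$, the index of $a_t$ is at most $\mu_t(a_t)+v+D_n(a_t)/n+lq(n)/n+u(n)$. So outside the opening rounds,
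\[
\mu_t^*-\mu_t(a_t)\le3v+Y+\frac2{\sqrt N}+u(n)+\Big(\frac{D_n(a_t)}n-\frac1{\sqrt N}\Big)_++\frac{l\,q(n)}n .
\]
We have $\sum_nu(n)\le4\sqrt N$. If arm $a$ is pulled $k_a$ times in the batch, then $\sum_{n\le k_a}q(n)/n\le5\sqrt N(5+\ln(1+k_a/N))$. By concavity, $\sum_a\ln(1+k_a/N)\le K\ln(1+w)$. The expected regret of the batch, including its opening rounds, is thus at most
\[
3v\sigma+\frac{c\sigma}{\sqrt N}+c\big(1+l\ln(2w)\big)K\sqrt N .
\]
Summing over batches gives $R_T\le3V\sigma+c(1+l\ln(2w)/w)\,T/\sqrt N$. \qed

\subsection{Material for Theorem \ref{thm-lb}}
A principal has two ways to sample an arm cheaply. It can restart whenever the arm's average falls, or it can build a long history that holds the average just below the top. The next lemma limits the first. A decoy arm in the construction limits the second.

We use Burkholder's inequality \cite[Theorem 3.1]{burk}: a martingale $(f_n)$ with $f_0=0$ and increments $d_n$ satisfies $\lambda\,\Pp\big((\sum_nd_n^2)^{1/2}>\lambda\big)\le3\sup_n\E|f_n|$ for every $\lambda>0$.

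\begin{lemma}\label{lem-walk}
Let $(W_n)$ be a symmetric $\pm1$ random walk from $0$ with respect to some filtration. Let $\tau$ be a stopping time with $1\le\tau\le N\le T$, and let $n_0\ge0$. Then
\[
\E\tau\le c\sqrt N\big(\Lambda^2Q+\sqrt{n_0}\big),\qquad\text{where}\quad Q=1+\E\sum_{n=1}^{\tau-1}\frac{(W_n)_-}{n_0+n}.
\]
\end{lemma}

\begin{proof}
Let $A=\E|W_\tau|=2\E(W_\tau)_-$. Burkholder's inequality for the stopped walk gives $\Pp(\sqrt\tau>\lambda)\le3A/\lambda$. Letting $\lambda\uparrow1$ shows $3A\ge1$. Integrating up to $\sqrt N$ yields
\[
\E\tau\le6A\sqrt N,\qquad\E\sqrt\tau\le1+3A\ln\sqrt N\le3A\Lambda .
\]
If $A\le\sqrt{n_0}$, we are done. Otherwise $\E\sqrt{n_0+\tau}\le4A\Lambda$. Put $G=\E[(W_\tau)_-^3/(n_0+\tau)]$. H\"older's inequality gives
\[
(A/2)^3\le G\,\big(\E\sqrt{n_0+\tau}\big)^2\le16A^2\Lambda^2G,
\]
so $A\le128\Lambda^2G$.

Given the past, $(W_{n+1})_-^3$ has mean $(W_n)_-^3+3(W_n)_-+\frac12\one(W_n=0)$. The denominators $n_0+n$ increase, so telescoping gives
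\[
G\le3(Q-1)+\frac12\sum_{n\ge0}\frac{\Pp(W_n=0)}{n+1}\le cQ .
\]
Here the series converges because $\Pp(W_n=0)\le c/\sqrt{n+1}$. Hence $A\le c\Lambda^2Q$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lb}]
First suppose $w\ge\Lambda^2$, and put $z=w/\Lambda^2\ge1$. Then $T/(zK)\ge\Lambda^2\ge9$. Let $J$ be an integer with $1\le J\le T/(6zK)$, and set
\[
H=\Big\lfloor\frac T{3J}\Big\rfloor,\qquad N=\Big\lfloor\frac H{zK}\Big\rfloor,\qquad\eps=\frac1{8\sqrt N}.
\]
Then $H\ge T/(6J)$ and $1\le N\le H/3$. Both $\eps H$ and $zK\sqrt N$ are at least $\sqrt{zKH}/8$.

\emph{Step 1: the instance.} There are $J$ consecutive blocks, each with three parts of $H$ rounds, except that the first block has only its third part. After the last block the laws stay fixed. The rewards are as follows, where a number denotes a deterministic reward.
\begin{center}
\begin{tabular}{@{}llll@{}}
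\toprule
 & Part 1 & Part 2 & Part 3\\
\midrule
Arm 1 (safe) & $1/2$ & $1/2$ & $1/2$\\
Arm 2 (decoy) & $1/2+\eps$ & $1/2-\eps$ & $1/2-\eps$\\
Arms $3,\dots,K$ (risky) & $1/2-\eps$ & $1/2-\eps$ & Bernoulli$(1/2)$\\
\bottomrule
\end{tabular}
\end{center}
Independently in each block, with probability $1/2$, one uniformly chosen risky arm is \emph{special}. Its law in part 3 is then Bernoulli$(1/2+\eps)$. Every such instance has
\begin{equation}\label{budget}
\beta_T\le3(J-1),\qquad V_T\le6(J-1)\eps\le3(J-1)\sqrt{zKJ/T}.
\end{equation}
We will show that, on average over these instances,
\begin{equation}\label{goal}
R_T+wC_T\ge cJ\sqrt{zKH}\ge c\sqrt{zKJT}.
\end{equation}

\emph{Step 2: failing to restart is expensive.} A \emph{run} is the stretch of rounds from one restart to the next. A block is \emph{fresh} if the run containing the first round of its part 3 began within the block. Otherwise it is \emph{stale}, and that run contains all of its parts 1 and 2. Call a round \emph{costly} if $\mu_t^*-\mu_t(a_t)+\chi_t\ge\eps/2$.

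We claim that a run that makes $k\ge1$ blocks stale has at least $kH/8$ costly rounds. Suppose not. It is costly to skip the decoy in part 1, and costly to pull it at any other time. Consider a round in part 2 of the $i$th of these blocks, where $i\ge k/2$. In the run so far, the decoy has more than $3kH/8$ reports of $1/2+\eps$ and fewer than $kH/8$ reports of $1/2-\eps$. Its average is therefore at least $1/2+\eps/2$. In this round the safe arm costs at least $\eps/2$, and every other arm has regret $\eps$. This yields at least $kH/2$ costly rounds, a contradiction.

So $R_T+C_T$ is at least $\eps H/16$ times the expected number of stale blocks. If that number is at least $J/4$, then \eqref{goal} holds. Otherwise, at least $J/2$ blocks are each fresh with probability at least $1/2$. Fix such a block. It suffices to show that it contributes $c\sqrt{zKH}$ to $R_T+wC_T$.

Let $F$ be the event that the block is fresh. Let $\Pp_0$ be the law given that it has no special arm, and $\Pp_a$ the law given that arm $a$ is special. The event $F$ is decided before any reward of part 3 is seen, so $\Pp_0(F)\ge1/2$. Let $N_a$ be the number of pulls of the risky arm $a$ in part 3. Let $p_a$ be the expected payment for arm $a$ over the whole block under $\Pp_0$.

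\emph{Step 3: testing an arm is expensive.} We show that
\begin{equation}\label{test}
\Pp_0(F,\ N_a\ge N)>1/8\quad\Longrightarrow\quad p_a\ge c\sqrt N/\Lambda^2 .
\end{equation}
Work under $\Pp_0$ on $F$. Consider a run in which $a$ is pulled during part 3, and condition on the history just before the reward of the first such pull. Let $n_0$ be the number of earlier pulls of $a$ in the run. Let $\tau$ be the number of its pulls in part 3 in this run, capped at $N$.

Generate the rewards of these pulls from a sequence of fair bits, and let $W_n$ be the number of ones minus the number of zeros among the first $n$ bits. Put all other randomness in the initial $\sigma$-field. Then $\tau$ is a stopping time.

After $n\ge1$ of these pulls, the average of $a$ is at most $1/2+W_n/(2(n_0+n))$. The safe arm has average $1/2$, so the next pull of $a$ in the run costs at least $(W_n)_-/(2(n_0+n))$. On $F$, the opening pull of $a$ in this run lies within the block, and it costs $1$. Thus the quantity $Q$ of Lemma \ref{lem-walk} is at most twice the conditional expected payment for $a$ in this run and block.

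Only the run containing the first round of part 3 can have $n_0>0$. On $F$, those $n_0$ pulls lie in parts 1 and 2 of the block, and each costs at least $\eps$. So $\E_0[\one_Fn_0]\le p_a/\eps$ for that run. Now apply Lemma \ref{lem-walk} to each run, sum over the runs, and use Jensen's inequality:
\[
N\,\Pp_0(F,\ N_a\ge N)\le\E_0\Big[\one_F\sum_{\text{runs}}\tau\Big]\le c\sqrt N\Big(\Lambda^2p_a+\sqrt{p_a/\eps}\Big).
\]
Since $1/\eps=8\sqrt N$, this proves \eqref{test}.

\emph{Step 4: not testing an arm is expensive.} Suppose $\Pp_0(F,\ N_a\ge N)\le1/8$. Then $\Pp_0(N_a<N)\ge3/8$. Stop the history at the $N$th pull of $a$ in part 3 or at the end of the block, whichever comes first. By the chain rule, the Kullback--Leibler divergence of its law under $\Pp_0$ from its law under $\Pp_a$ is at most
\[
-\tfrac N2\ln(1-4\eps^2)\le4N\eps^2=\tfrac1{16}.
\]
Pinsker's inequality gives $\Pp_a(N_a<N)\ge1/8$. So under $\Pp_a$ the block has expected regret at least $\eps(H-N)/8\ge\eps H/16$.

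The laws $\Pp_0$ and $\Pp_a$ have prior weights $1/2$ and $1/(2(K-2))$. Each risky arm falls under Step 3 or Step 4, so the block contributes at least
\[
(K-2)\min\Big\{\frac{\eps H}{32(K-2)},\ cz\sqrt N\Big\}\ge c\sqrt{zKH}.
\]
This proves \eqref{goal}.

\emph{Step 5: the choice of $J$.} Take
\[
J=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac{\beta+1}3,\ \Big(\frac V3\Big)^{2/3}\Big(\frac T{zK}\Big)^{1/3},\ \frac T{6zK}\Big\}\Big\rfloor\Big\}.
\]
By \eqref{budget}, all instances have $\beta_T\le\beta$ and $V_T\le V$. By \eqref{goal}, one of them satisfies
\begin{equation}\label{final}
R_T+wC_T\ge c\min\{T,\Phi_z(\beta),\Psi_z(V)\}.
\end{equation}
The right side is at least $c\Lambda^{-1}\min\{T,\Phi_w(\beta),\Psi_w(V)\}$. This proves the theorem for $w\ge\Lambda^2$.

Finally, let $w<\Lambda^2$. If $T<K\Lambda^2$, the first opening rounds already give $wC_T\ge K>T/\Lambda^2$. Otherwise apply \eqref{final} with weight $\Lambda^2$, that is, $z=1$. On the resulting instance,
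\[
R_T+wC_T\ge\frac w{\Lambda^2}\big(R_T+\Lambda^2C_T\big)\ge\frac{cw}{\Lambda^2}\min\{T,\Phi_1(\beta),\Psi_1(V)\}\ge\frac c{\Lambda^2}\min\{T,\Phi_w(\beta),\Psi_w(V)\}.\qedhere
\]
\end{proof}

\subsection{Proof for Theorem \ref{thm-any}}
Let arm $1$ always yield $1/2$ and all other arms $0$. Each of the first $K$ rounds costs $1$, so $C\ge K$. Every pull of an arm other than $1$ costs at least $1/2$. Hence some arm $a\ne1$ is pulled at most $2C/(K-1)$ times in expectation.

Put $m=\lceil4C/(K-1)\rceil\le10C/K$ and $h=\lfloor T/m\rfloor$. We claim $R\ge h/4$, and may assume $h\ge1$. Among $m$ disjoint intervals of length $h$, one contains no pull of $a$ with probability at least $1/2$. Change the reward of $a$ to $1$ from the start of that interval onward. The two instances give the same observations until $a$ is next pulled, so this probability is unchanged. The regret on the new instance is thus at least $h/4$.

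It follows that $4(R+1)\ge h+1\ge T/m\ge KT/(10C)$. \qed

\end{document}
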